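# Generators of the reverse polar and the visible points of mixed-integer polynomial sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cuts that separate a point from a closed set $S$ form the reverse polar of $S$. A set with the same reverse polar is called a generator, and it can replace $S$ when cuts are computed. Serrano showed that the visible points of $S$ are a generator, and that a smallest closed generator exists when $S$ is compact. He described the visible points for one non-convex constraint and asked about several constraints, integer variables, and tighter domains.

We characterize all generators of an arbitrary closed set that admits a cut, and deduce a necessary and sufficient condition for a smallest closed generator to exist. We also give a generator that is tighter than the visible points. We then describe the visible points exactly, by an extended formulation, for any number of polynomial constraints and integer variables. For $m\ge2$ constraints of degrees $d_1,\dots,d_m$ in continuous variables, the formulation is one univariate polynomial identity of degree $d_1+\dots+d_m-1$. This degree is optimal whenever the $d_i$ are even.

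**Keywords:** Reverse polar, Visible points, Cutting planes, Mixed-integer nonlinear programming, Non-negative polynomials.

## 1 Introduction

Cutting plane methods repeatedly look for a linear inequality that holds on a closed set $S\subseteq\mathbb R^n$ and fails at a point $\bar x$. Up to scaling, these inequalities correspond to the elements of the *reverse polar* [1]
$$S^{\bar x}=\{\alpha\in\mathbb R^n:\alpha^{\mathsf T}(x-\bar x)\ge1\text{ for all }x\in S\}.$$
Serrano [14] calls $D$ a *generator* of $S^{\bar x}$ if $D^{\bar x}=S^{\bar x}$. Small generators matter in mixed-integer nonlinear programming (MINLP), because convex underestimators improve as their domain shrinks. He proved that the points of $S$ *visible* from $\bar x$, in the sense of [3], form a generator.

His results leave two gaps. The smallest closed generator is obtained only for compact sets. The visible points are described only for one non-convex constraint, and above degree two his extended formulation gives a relaxation of them. The next example falls into both gaps.

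**Example 1.** Let $\bar x=0$ and $S=\{x\in\mathbb R^2_+:g_1(x)\le0,\ g_2(x)\le0\}$, where
$$g_1(x)=4-x_1^2-x_2^2,\qquad g_2(x)=5-(x_1-2)^2-(x_2-2)^2 .$$
The first constraint alone gives the cut $x_1+x_2\ge2$. The second alone gives no cut, since $\bar x$ satisfies it. Together they give $x_1+x_2\ge3$.

Each ray of the quadrant enters the disc $\{g_2>0\}$ before it leaves the disc $\{g_1>0\}$. The visible points therefore form the arc $\{x\ge0:g_2(x)=0,\ x_1+x_2\ge3\}$. Although $S$ is unbounded, there is a smallest closed generator, namely $\{(3,0),(0,3)\}$.

Our results on generators rest on Klee's representation of line-free convex sets [7] and on Milman's converse to the Krein–Milman theorem. Martínez-Legaz and Pintea [9] study the related problem of smallest sets with a prescribed convex hull, without closures or reverse polars.

Our extended formulation needs a certificate that univariate polynomial inequalities have no common solution on an interval. The coefficients vary with the candidate point, so the degree of the certificate must not depend on them. The univariate results in [5, 10] have bounds that depend on the data. The bounds in [8] depend only on the format of the system, but they are very large and concern certificates with products of constraints. We obtain a sharp linear bound from the Markov–Krein representations of moment sequences [6].

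**Contributions.** We characterize all generators of $S^{\bar x}$ (Theorem 10) and determine exactly when a smallest closed one exists (Theorem 11). This answers [14, Question 9] for every closed set that admits a cut. If the closed cone generated by $S-\bar x$ contains no line, we also determine exactly when there is a smallest closed convex $U$ such that $U\cap S$ is a generator (Theorem 13).

We describe the visible points exactly for several polynomial constraints (Theorem 17), show that the degree is optimal for even degrees (Theorem 18), and include integer variables (Theorem 19). This answers the second question in the conclusions of [14]. On the first, which asks for tighter domains, we give a tighter generator (Theorem 5) that has a formulation of the same kind for bounded sets. We also show that membership in the smallest generator is coNP-hard (Proposition 21).

**Definitions and notation.** We write $\operatorname{conv}A$ and $\operatorname{cone}A$ for the convex hull and the convex conic hull of $A$, with $\operatorname{cone}\emptyset=\{0\}$. A bar over these operators denotes closure. The closure, extreme points and recession cone are denoted by $\operatorname{cl}$, $\operatorname{ext}$ and $\operatorname{rec}$, and $\operatorname{shw}A=[1,\infty)A$. A closed convex cone is *pointed* if it contains no line. A unit vector $r$ is an *asymptotic direction* of $A$ if $x_k/\|x_k\|\to r$ for some $x_k\in A$ with $\|x_k\|\to\infty$. A member of a family of sets is *smallest* if it lies in every member, and *minimal* if it properly contains no member.

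## 2 Visible points and the reverse polar

We first recall the facts we need and then construct a generator inside the visible points.

**Definition 1.** Let $S$ be closed and $\bar x\notin S$. The set of *visible points* is
$$V_S(\bar x)=\{x\in S:x+\lambda(\bar x-x)\notin S\text{ for all }\lambda\in(0,1]\}.$$

In Sections 2 and 3 we translate $\bar x$ to $0$ and write $V_S=V_S(0)$.

**Lemma 2** ([13, Property 9.2.2], see [14, Lemma 6]). *The map $A\mapsto A^0$ reverses inclusions, and $A^0=(\operatorname{shw}A)^0=(\operatorname{conv}A)^0=(\operatorname{cl}A)^0$. The set $A^0$ is non-empty if and only if $0\notin\overline{\operatorname{conv}}A$. In that case $(A^0)^0=\operatorname{shw}\overline{\operatorname{conv}}A$.*

For the rest of Sections 2 and 3, $S$ is non-empty and closed, and $S^0\ne\emptyset$. We put
$$K=(S^0)^0,\qquad R=\overline{\operatorname{cone}}\,S,\qquad E=\operatorname{ext}K,\qquad W=\overline{\operatorname{conv}}\,V_{\overline{\operatorname{conv}}S}.$$
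By [14, Lemmas 7 and 14], $E$ is the set written there as $\operatorname{ext}V_{\overline{\operatorname{conv}}S}$.

**Theorem 3** (Serrano [14, Proposition 8 and Theorems 17–19]).

1. *$V_S$ is a generator of $S^0$.*
2. *$W$ is the smallest closed convex generator.*
3. *If $\operatorname{conv}S$ is closed, then $W$ is the smallest closed convex $U$ such that $U\cap S$ is a generator.*
4. *If $S$ is compact, then $\operatorname{cl}E$ is the smallest closed generator.*

**Lemma 4.** *We have $K^0=S^0$ and $K\subseteq R=\operatorname{rec}K$. Every generator $D$ satisfies $\operatorname{shw}\overline{\operatorname{conv}}D=K$ and $\overline{\operatorname{cone}}\,D=R$.*

*Proof.* Let $D$ be a generator. Lemma 2 gives $K=\operatorname{shw}\overline{\operatorname{conv}}D\subseteq\overline{\operatorname{cone}}\,D$ and $K^0=S^0$. Hence $\operatorname{rec}K\subseteq\overline{\operatorname{cone}}\,D$. Conversely,
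$$\operatorname{rec}K=\{r:\alpha^{\mathsf T}r\ge0\text{ for all }\alpha\in S^0\}$$
is a closed convex cone containing $D$. So $\overline{\operatorname{cone}}\,D=\operatorname{rec}K$ for every generator, including $S$. ∎

Known feasible points allow us to discard some visible points. For a finite set $Y\subseteq S$, let
$$V_S^Y=\{x\in V_S:x-ty\notin S\text{ for all }y\in Y,\ t>0\}.$$
The next proof adapts the usual domination argument for Pareto minimal points.

**Theorem 5.** *For every finite $Y\subseteq S$, the set $V_S^Y$ is a generator of $S^0$.*

*Proof.* Fix $c\in S^0$. For $x\in S$, let $M(x)$ consist of the points of $S$ of the form $\mu x-\sum_{y\in Y}t_yy$ with $\mu\in[0,1]$ and $t_y\ge0$. Applying $c$ shows that $\sum_y t_y\le c^{\mathsf T}x$, so $M(x)$ is compact. It contains $x$. Let $x'$ minimize $c$ over $M(x)$. A point of $S$ of the form $\mu x'$ with $0\le\mu<1$, or $x'-ty$ with $t>0$ and $y\in Y$, would lie in $M(x)$ and have a smaller value. Hence $x'\in V_S^Y$.

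Let $\alpha\in(V_S^Y)^0$. We claim that $\alpha$ is non-negative on $\operatorname{cone}Y$. We may assume $Y\neq\emptyset$. Let $y\in Y$ minimize the ratio $\alpha^{\mathsf T}y/c^{\mathsf T}y$, with value $\rho$. Write $y'=\mu y-r$ with $r\in\operatorname{cone}Y$. Since $\alpha^{\mathsf T}r\ge\rho\,c^{\mathsf T}r$, we get $1\le\alpha^{\mathsf T}y'\le\rho\,c^{\mathsf T}y'$. Thus $\rho>0$, which proves the claim.

For any $x\in S$ we now have $1\le\alpha^{\mathsf T}x'\le\mu\,\alpha^{\mathsf T}x$ for some $\mu\in[0,1]$. So $\alpha\in S^0$. The reverse inclusion follows from $V_S^Y\subseteq S$. ∎

In Example 1, take $Y=\{(3,0),(0,3)\}$. Every other point of the arc has positive coordinates, one of which is at least $3$. Its projection onto the corresponding axis is feasible. Hence $V_S^Y=Y$.

## 3 The smallest generators

### 3.1 Motivation

We consider Questions 9 and 11 of [14].

**Question 6.** For which $S$ does $S^0$ have a smallest closed generator?

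**Question 7.** Call a closed convex set $U$ *admissible* if $U\cap S$ is a generator. For which $S$ is there a smallest admissible set?

**Example 2.** The set $\mathbb R_+\times\{1\}$ has no smallest closed generator [14]. The set $\{x\in\mathbb R^2_+:x_1x_2\ge1\}$ has one, namely its boundary. In both cases $R=\mathbb R_+^2$, and the ray $\mathbb R_+(1,0)$ is disjoint from $S$. Only in the second case is $(1,0)$ an asymptotic direction of $E$.

We call an extreme ray of $R$ *missed* if it is disjoint from $S$. When $R$ is pointed, missed rays will be the only obstruction.

### 3.2 Preliminaries

The first lemma is a standard conic form of Milman's theorem.

**Lemma 8.** *Let $A$ be a set of non-zero vectors such that $\overline{\operatorname{cone}}\,A$ is pointed. If a unit vector $r$ spans an extreme ray of this cone, then $r=\lim a_k/\|a_k\|$ for some $a_k\in A$.*

*Proof.* Let $B$ be the closure of $\{a/\|a\|:a\in A\}$. This set is compact, and pointedness gives $0\notin\operatorname{conv}B$. So $\operatorname{cone}B$ is closed and equals $\overline{\operatorname{cone}}\,A$. Thus $r$ is a positive combination of elements of $B$. By extremality, each of them equals $r$. ∎

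**Lemma 9.** *If $R$ is pointed, then $K=\operatorname{conv}E+R$, and every generator $D$ satisfies $E\subseteq\operatorname{ext}\overline{\operatorname{conv}}D\subseteq\operatorname{cl}D$. In particular, $E\subseteq S$.*

*Proof.* A line-free closed convex set is the sum of its recession cone and the convex hull of its extreme points ([7], [12, Theorem 18.5]). This gives the first claim.

Let $P=\overline{\operatorname{conv}}D$ and $x\in E$. By Lemma 4, $x=\mu z$ with $z\in P$ and $\mu\ge1$. If $\mu>1$, then $x$ lies strictly between the points $z$ and $2x$ of $K$. Hence $x\in P$, and $x$ is extreme in $P\subseteq K$.

Now let $x\in\operatorname{ext}P$. The cone
$$\overline{\operatorname{cone}}(D\times\{1\})=\operatorname{cone}(P\times\{1\})\cup(\operatorname{rec}P\times\{0\})$$
is pointed, and $(x,1)$ spans one of its extreme rays. By Lemma 8, there are $x_k\in D$ such that the directions of $(x_k,1)$ converge to that of $(x,1)$. Hence $x_k\to x$. ∎

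### 3.3 Results

Let $L=R\cap(-R)$, and let $\pi$ be the orthogonal projection onto $L^\perp$.

**Theorem 10.** *A set $D$ is a generator of $S^0$ if and only if*
$$D\subseteq K,\qquad\overline{\operatorname{cone}}\,D=R,\qquad\operatorname{ext}\pi(K)\subseteq\operatorname{cl}\pi(D).\tag{1}$$
*If $R$ is pointed and $D$ is closed, this holds if and only if $E\subseteq D\subseteq K$ and every missed ray is spanned by an asymptotic direction of $D$.*

*Proof.* We have $K=\pi(K)+L$. The set $\pi(K)=K\cap L^\perp$ is closed, convex and line-free. It equals its shadow and does not contain $0$. So Lemma 9 applies to $\pi(K)$ in the space $L^\perp$. In particular,
$$K=\operatorname{conv}\operatorname{ext}\pi(K)+R.\tag{2}$$

Let $D$ be a generator. Lemma 4 gives the first two conditions in (1). Since $\alpha^{\mathsf T}\pi(x)=\alpha^{\mathsf T}x$ for $\alpha\in L^\perp$, the sets $\pi(D)$ and $\pi(K)$ have the same reverse polar in $L^\perp$. Lemma 9 gives the third condition.

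Conversely, assume (1). Then $S^0=K^0\subseteq D^0$. Any $\alpha\in D^0$ is non-negative on $R$, and hence vanishes on $L$. It is therefore at least $1$ on $\operatorname{cl}\pi(D)$, and so on $\operatorname{ext}\pi(K)$. By (2), $\alpha\in K^0$.

For the second statement, let $R$ be pointed, so that $\pi$ is the identity, and let $E\subseteq D\subseteq K$. We must show that $\overline{\operatorname{cone}}\,D=R$ is equivalent to the condition on missed rays. Since $K\subseteq R$, an extreme ray of $R$ that meets $K$ does so in a face of $K$. This face is a half-line, and its endpoint lies in $E\subseteq S$. Thus missed rays are disjoint from $K$, and all other extreme rays meet $E$.

If every missed ray is spanned by an asymptotic direction of $D$, then $\overline{\operatorname{cone}}\,D$ contains all extreme rays of $R$, and so equals $R$. Conversely, let $\overline{\operatorname{cone}}\,D=R$, and let the unit vector $r$ span a missed ray. Lemma 8 gives $x_k\in D$ with $x_k/\|x_k\|\to r$. A bounded subsequence would accumulate at a point of $K$ on this ray. Hence $\|x_k\|\to\infty$. ∎

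We can now answer Question 6.

**Theorem 11.** *The set $S^0$ has a smallest closed generator if and only if*
$$\overline{\operatorname{cone}}\,E=\overline{\operatorname{cone}}\,S.\tag{3}$$
*This generator is then $\operatorname{cl}E$. If $R$ is pointed and (3) fails, there is no minimal closed generator either.*

*Proof.* Suppose first that $R$ is pointed. If (3) holds, Theorem 10 shows that $\operatorname{cl}E$ is a generator and lies in every closed generator.

Conversely, let $D$ be a minimal closed generator. If there is a point $z\in D\setminus\operatorname{cl}E$, remove from $D$ an open ball around $z$ that avoids $E$. The remaining set is closed, contains $E$, and has the same asymptotic directions. By Theorem 10 it is a generator, contradicting minimality. So $D=\operatorname{cl}E$, and Lemma 4 gives (3).

Suppose now that $L$ contains a unit vector $l$. Then $E=\emptyset$, so (3) fails. Assume that $D$ is a smallest closed generator, and put $P=\overline{\operatorname{conv}}D$. Fix $z\in K$ and $\alpha\in S^0$. For $k\in\mathbb Z$, write $z+kl=\mu_kx_k$ with $x_k\in P$ and $\mu_k\ge1$. Since $\alpha^{\mathsf T}l=0$, we have $\mu_k\le\alpha^{\mathsf T}z$. Hence $l$ and $-l$ are asymptotic directions of $P$, and $P+\mathbb Rl=P$.

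Each translate $D+tl$ therefore has closed convex hull $P$, so it is a closed generator and contains $D$. It follows that $D=D+\mathbb Rl$. But then $\{x\in D:|l^{\mathsf T}x|\ge1\}$ is a proper closed subset of $D$ with the same convex hull, a contradiction. ∎

**Corollary 12.** *If $\operatorname{cone}S$ is closed and pointed, then $S^0$ has a smallest closed generator. The converse holds when $\overline{\operatorname{conv}}S$ is a polyhedron.*

*Proof.* Every extreme ray of $\operatorname{cone}S$ meets $S$. If this cone is closed and pointed, there are thus no missed rays, and Theorem 10 applies to $\operatorname{cl}E$.

For the converse, (3) implies $E\ne\emptyset$, so $R$ is pointed. By Lemma 9, $E$ is a finite subset of $S$. Hence $R=\operatorname{cone}E\subseteq\operatorname{cone}S\subseteq R$. ∎

The hypothesis of Corollary 12 holds for compact $S$ and for Example 1. We turn to Question 7.

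**Theorem 13.** *If $R$ is pointed, the following are equivalent.*

1. *There is a minimal admissible set.*
2. *$W$ is the smallest admissible set.*
3. *$\overline{\operatorname{cone}}(W\cap S)=R$.*

*Proof.* An admissible $U$ contains the closed convex generator $\overline{\operatorname{conv}}(U\cap S)$, and hence contains $W$ by Theorem 3. Lemma 9 gives $E\subseteq W\cap S\subseteq K$. By Theorem 10, statements 2 and 3 are therefore equivalent. Clearly 2 implies 1.

Let $U$ be minimal admissible, and suppose that $z\in U\setminus W$. Choose $\beta_0$ and $\gamma$ with $\beta_0^{\mathsf T}x\le\gamma<\beta_0^{\mathsf T}z$ for all $x\in W$. Choose $c$ positive on $R\setminus\{0\}$, and put $\beta=\beta_0-\varepsilon c$. Since $W\subseteq R$, for small $\varepsilon>0$ we have
$$\beta^{\mathsf T}x\le\gamma<\beta^{\mathsf T}z\quad(x\in W),\qquad\beta^{\mathsf T}r<0\quad(r\in\operatorname{rec}W\setminus\{0\}).$$
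Let $U'=\{x\in U:\beta^{\mathsf T}x\le\gamma\}$. Then $E\subseteq U'\cap S$.

Let the unit vector $r$ span a missed ray. By Theorem 10, $r$ is an asymptotic direction of $W$. So $r\in\operatorname{rec}W$ and $\beta^{\mathsf T}r<0$. The vector $r$ is also an asymptotic direction of $U\cap S$. Any sequence witnessing this has $\beta^{\mathsf T}x_k\to-\infty$, and so eventually lies in $U'\cap S$. By Theorem 10, $U'$ is admissible. As $z\notin U'$, this contradicts minimality. Hence $U=W$. ∎

**Example 3.** Pointedness is needed in Theorem 13. Let $S=\{(0,1)\}\cup(\mathbb R\times\{2\})$. By Theorem 10, an admissible set contains $(0,1)$ and points of $\mathbb R\times\{2\}$ arbitrarily far in both directions. The smallest admissible set is thus $\mathbb R\times[1,2]$, whereas $W=\mathbb R\times\{1\}$.

## 4 Applications to MINLP

From now on $\bar x$ is arbitrary, $C$ is a closed convex set containing $\bar x$, and
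$$S=\{x\in C:g_i(x)\le0\ (1\le i\le m),\ \ x_j\in\mathbb Z\ (j\in J)\}.$$
Each $g_i$ is a polynomial of degree at most $d_i$, where $d_i\ge1$. We assume only that $\bar x\notin S$, so $\bar x$ may satisfy some of the constraints. A cut that separates $\bar x$ and is valid for $V_S(\bar x)$ is valid for $S$. To use this fact, we need a description of $V_S(\bar x)$.

### 4.1 Characterizing the visible points

Put
$$p_{i,x}(\lambda)=g_i\bigl(x+\lambda(\bar x-x)\bigr).$$
Until Section 4.1.3 we take $J=\emptyset$. Since $C$ is convex, a point $x\in S$ is visible if and only if
$$\max_ip_{i,x}(\lambda)>0\quad\text{for all }\lambda\in(0,1].\tag{4}$$

#### 4.1.1 Quadratic constraints

For $g_i(x)=x^{\mathsf T}Q_ix+b_i^{\mathsf T}x+c_i$ with $Q_i$ symmetric, define the affine function $\ell_i(x)=2\bar x^{\mathsf T}Q_ix+b_i^{\mathsf T}(x+\bar x)+2c_i$. Let
$$F_i=\{x\in S:g_i(x)=0,\ \ell_i(x)\ge0\}.$$
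The case $m=1$ of the next result is [14, Theorem 25].

**Theorem 14.** *If all $g_i$ are quadratic, then $V_S(\bar x)\subseteq\bigcup_iF_i$. If moreover $g_i(\bar x)\ge0$ for all $i$, then*
$$V_S(\bar x)=\bigcup_i\{x\in F_i:\ell_i(x)+g_i(\bar x)>0\}.$$

*Proof.* Expanding gives
$$p_{i,x}(\lambda)=(1-\lambda)^2g_i(x)+\lambda(1-\lambda)\ell_i(x)+\lambda^2g_i(\bar x).$$
If $x$ is visible, some $p_{i,x}$ is positive along a sequence $\lambda\downarrow0$. This forces $g_i(x)=0$ and $\ell_i(x)\ge0$, and $\ell_i(x)$ and $g_i(\bar x)$ are not both zero. Conversely, suppose that $x\in F_i$, $g_i(\bar x)\ge0$ and $\ell_i(x)+g_i(\bar x)>0$. Then $p_{i,x}>0$ on $(0,1)$. Since $\bar x\notin S$, the point $x$ is visible. ∎

In Example 1, different constraints exclude different parts of the segment. The next subsection covers this situation in every degree.

#### 4.1.2 Polynomial constraints

Let $\mathcal P_k$ be the cone of univariate polynomials of degree at most $k$ that are non-negative on $[0,1]$, and let $\Lambda_k=(1,\lambda,\dots,\lambda^k)^{\mathsf T}$. By the Markov–Lukács theorem (see [10]), the elements of $\mathcal P_{2k}$ and $\mathcal P_{2k+1}$ are, respectively, the polynomials
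$$\Lambda_k^{\mathsf T}G\Lambda_k+\lambda(1-\lambda)\Lambda_{k-1}^{\mathsf T}H\Lambda_{k-1},\qquad\lambda\,\Lambda_k^{\mathsf T}G\Lambda_k+(1-\lambda)\Lambda_k^{\mathsf T}H\Lambda_k,\tag{5}$$
with $G$ and $H$ positive semidefinite. For $\mathcal P_0$ the term with $H$ is absent.

The *weight* $w(A)$ of a finite set $A\subseteq[0,1]$ counts interior points twice and endpoints once. The zeros in $[0,1]$ of a non-zero element of $\mathcal P_k$ have weight at most $k$. Conversely, $A$ is the zero set of an element of $\mathcal P_{w(A)}$, namely a product of factors $(\lambda-a)^2$, $\lambda$ and $1-\lambda$.

Let $\delta_a$ denote evaluation at $a$. A finite set $A\subseteq[0,1]$ *supports* a linear functional $\varphi$ if $\varphi=\sum_{a\in A}c_a\delta_a$ with all $c_a>0$. The next lemma is classical [6, Chapter II], and we include its short proof.

**Lemma 15.** *Let $\varphi$ be a linear functional on the polynomials of degree at most $N$ that is non-negative on $\mathcal P_N$. For each $t\in[0,1]$, some set $A$ with $w(A\setminus\{t\})\le N$ supports $\varphi$.*

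*Proof.* The evaluations form a compact set and take the value $1$ at the constant $1$, so they generate a closed cone $M$. Its dual is $\mathcal P_N$, and hence $\varphi\in M$. Take the largest $\tau\ge0$ with $\psi=\varphi-\tau\delta_t\in M$. Then $\psi$ lies on the boundary of $M$, so $\psi(f)=0$ for some non-zero $f\in\mathcal P_N$. A set supporting $\psi$ consists of zeros of $f$, and so has weight at most $N$. Add $t$ to this set if $\tau>0$. ∎

The main step is the following degree bound.

**Proposition 16.** *Let $m\ge2$, and let $p_1,\dots,p_m$ be univariate polynomials with $\deg p_i\le d_i$, where $d_i\ge1$. Put $N=d_1+\dots+d_m-1$. If $\max_ip_i>0$ on $[0,1]$, then there are $\sigma_i\in\mathcal P_{N-d_i}$ with $\sum_i\sigma_ip_i>0$ on $[0,1]$.*

*Proof.* The relatively open sets $O_i=\{\lambda\in[0,1]:p_i(\lambda)>0\}$ cover $[0,1]$. If one of them is the whole interval, take its multiplier to be $1$ and the others $0$. Discarding polynomials only lowers $N$, so we may assume that the cover is minimal and still has $m\ge2$ members. By connectedness, some $t^*\in(0,1)$ lies in two of the $O_i$.

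Suppose that no multipliers exist. Separate the convex cone of all sums $\sum_i\sigma_ip_i$ from the open cone of polynomials of degree at most $N$ that are positive on $[0,1]$. This gives a functional $\varphi\ne0$, non-negative on $\mathcal P_N$, such that
$$\varphi(\sigma p_i)\le0\quad\text{for all }i\text{ and all }\sigma\in\mathcal P_{N-d_i}.$$

Put $\Delta=N+1=\sum_id_i$. Let $A$ be any set supporting $\varphi$, and put $A_i=A\cap O_i$. The sets $A_i$ cover $A\neq\emptyset$. If $A_i\neq\emptyset$, then $w(A\setminus A_i)>N-d_i$. Otherwise some $\sigma\in\mathcal P_{N-d_i}$ would vanish exactly on $A\setminus A_i$, giving $\varphi(\sigma p_i)>0$. Therefore
$$w(A_i)\le d_i+w(A)-\Delta\quad\text{whenever }A_i\ne\emptyset.\tag{6}$$

*Step 1: every supporting set has $w(A)\ge\Delta$.* If only one $A_i$ is non-empty, then $A_i=A$, and (6) gives $\Delta\le d_i$, which is false. So at least two are non-empty. If $w(A)<\Delta$, summing (6) gives
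$$w(A)\le\Delta+2\bigl(w(A)-\Delta\bigr)<w(A),$$
a contradiction.

*Step 2: if $w(A)=\Delta$, then the $A_i$ are disjoint and $w(A_i)=d_i$ for all $i$.* By (6), $w(A_i)\le d_i$ for all $i$. Hence equality holds throughout $\Delta=w(A)\le\sum_iw(A_i)\le\Delta$.

*Step 3: parity.* Apply Lemma 15 with $t=0$, and again with $t=1$. In each case $w(A)\le N+1$, so Step 1 gives $w(A)=\Delta$ and $t\in A$. By Step 2, each endpoint lies in exactly one $O_i$. So the set $I$ of indices $i$ for which $O_i$ contains an endpoint has at most two elements. For $i\notin I$, every finite subset of $O_i$ has even weight. By Step 2, $d_i$ is even for these $i$.

*Step 4: the contradiction.* Apply Lemma 15 with $t=t^*$. Step 1 gives $t^*\in A$ and $w(A)\in\{\Delta,\Delta+1\}$. Since $t^*$ lies in two of the $A_i$, Step 2 excludes $w(A)=\Delta$. Thus
$$\sum_iw(A_i)\ge w(A)+2=\Delta+3.$$
On the other hand, (6) gives $w(A_i)\le d_i+1$ for all $i$. For $i\notin I$, both $w(A_i)$ and $d_i$ are even, so $w(A_i)\le d_i$. Hence $\sum_iw(A_i)\le\Delta+2$, a contradiction. ∎

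**Theorem 17.** *Let $J=\emptyset$. Put $N=d_1$ if $m=1$, and $N=d_1+\dots+d_m-1$ if $m\ge2$. A point $x\in S$ is visible from $\bar x$ if and only if there are $\sigma_0\in\mathcal P_N$ and $\sigma_i\in\mathcal P_{N-d_i}$ such that*
$$\sum_{i=1}^m\sigma_i(\lambda)\,p_{i,x}(\lambda)=\lambda^N+\sigma_0(\lambda).\tag{7}$$

*Proof.* The right-hand side of (7) is positive on $(0,1]$, so (7) implies (4).

Conversely, assume (4). Ignore the $p_{i,x}$ that vanish identically. Write the others as $p_{i,x}=\lambda^{e_i}q_i$ with $q_i(0)\ne0$. If all $q_i(0)$ were negative, (4) would fail for small $\lambda$. Hence $\max_iq_i>0$ on all of $[0,1]$. Let $I$ be a minimal set of indices with this property, and put $e=\max_{i\in I}e_i\le N$.

If $I=\{i\}$, put $\tau_i=1$. Otherwise, minimality shows that no $q_i$ with $i\in I$ is constant, so $d_i-e_i\ge1$. Proposition 16 then gives multipliers $\tau_i$, non-negative on $[0,1]$, with
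$$\deg\tau_i\le\sum_{j\in I}(d_j-e_j)-1-(d_i-e_i)\le N-d_i-(e-e_i).$$
In both cases $f=\sum_{i\in I}\tau_iq_i$ is positive on $[0,1]$. After scaling, $f\ge1$ there.

Put $\sigma_i=\lambda^{e-e_i}\tau_i\in\mathcal P_{N-d_i}$ for $i\in I$, and $\sigma_i=0$ for the other constraints. The left-hand side of (7) equals $\lambda^ef$, which is at least $\lambda^N$ on $[0,1]$. So $\sigma_0=\lambda^ef-\lambda^N$ lies in $\mathcal P_N$. ∎

Substituting (5) into (7) and comparing coefficients gives an extended formulation of $V_S(\bar x)$. Besides $x\in S$, it has $N+1$ equations and at most $2m+2$ positive semidefinite matrices of order at most $N/2+1$. The equations are linear in the matrices and polynomial in $x$. No strict inequalities or disjunctions occur. Even for $m=1$ this improves [14, Theorem 29], whose projection can be larger than the closure of $V_S(\bar x)$.

**Theorem 18.** *Let $m\ge2$, and let $d_1,\dots,d_m$ be even. Then the degree $N$ in Theorem 17 cannot be lowered. More precisely, there is an instance with $n=1$ and a visible point $x$ for which $\sum_i\sigma_ip_{i,x}\ge0$ on $[0,1]$, with $\sigma_i\in\mathcal P_{N-1-d_i}$, forces all $\sigma_i=0$.*

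*Proof.* Put $k_0=0$, $k_i=(d_1+\dots+d_i)/2$ and $k=k_m$. Choose nodes $0=t_0<t_1<\dots<t_{k-1}<1$, and let $t_k=2$. The set $Z=\{t_0,\dots,t_{k-1}\}$ has weight $2k-1=N$. Define
$$h_i(\lambda)=(\lambda-t_{k_{i-1}})(t_{k_i}-\lambda)\prod_{k_{i-1}<j<k_i}(\lambda-t_j)^2 .$$
This polynomial has degree $d_i$. It is non-negative on $B_i=[t_{k_{i-1}},t_{k_i}]$, vanishes at the nodes in $B_i$, and is negative outside $B_i$.

For $\varepsilon>0$, let $g_i(z)=h_i(z)+\varepsilon z$, $C=[0,1]$ and $\bar x=1$. The $B_i$ cover $[0,1]$, so $S=\{0\}$. The point $x=0$ is visible, and $p_{i,0}=g_i$.

Suppose that the claim fails for every $\varepsilon>0$. Normalize the multipliers and pass to a limit along a sequence $\varepsilon\downarrow0$. We obtain $\sigma_i\in\mathcal P_{N-1-d_i}$, not all zero, with $f=\sum_i\sigma_ih_i\ge0$ on $[0,1]$. At a point of $Z$ all terms of $f$ are non-positive, so they all vanish. Hence $f$ vanishes on $Z$, and each $\sigma_j$ vanishes on $Z\setminus B_j$.

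Let $i$ be the largest index with $\sigma_i\ne0$. If $i<m$, then $t=t_{k_i}$ is an interior zero of $f$ and of every $\sigma_j$ with $j<i$. These polynomials are non-negative on $[0,1]$, so their derivatives vanish at $t$. Therefore
$$0=f'(t)=\sigma_i(t)h_i'(t).$$
Since $t$ is a simple root of $h_i$, we get $\sigma_i(t)=0$. If $i=m$, then $t_{k_i}\notin Z$.

In both cases $\sigma_i$ vanishes on $Z\setminus\{t_j:k_{i-1}\le j<k_i\}$. This set has weight at least $N-d_i>\deg\sigma_i$. Hence $\sigma_i=0$, a contradiction. ∎

In particular, the optimal degree for $m\ge2$ quadratic constraints is exactly $2m-1$.

#### 4.1.3 Integer variables

Now let $J$ be arbitrary, and let $\mathbb Z^J$ denote the integer vectors that vanish outside $J$. For $y\in\mathbb Z^J$ and $a\in\mathbb Z$, the quadratic
$$s_{y,a}(z)=(y^{\mathsf T}z-a)(a+1-y^{\mathsf T}z)$$
is non-positive on $S$. It encodes a split disjunction [2]. A few parallel splits suffice to certify visibility, regardless of the number and ranges of the integer variables.

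**Theorem 19.** *Let $k=1+\sum_i\lfloor d_i/2\rfloor$. A point $x\in S$ is visible from $\bar x$ if and only if there are $y\in\mathbb Z^J$ and $a_1,\dots,a_k\in\mathbb Z$ such that an identity (7) holds for the system*
$$g_1,\dots,g_m,\ s_{y,a_1},\dots,s_{y,a_k}.$$
*For $m\ge1$, its degree is $\sum_id_i+2k-1\le2\sum_id_i+1$. For $m=0$,*
$$V_S(\bar x)=\{x\in S:0<y^{\mathsf T}(\bar x-x)<1\text{ for some }y\in\mathbb Z^J\}.$$

*Proof.* Put $v=\bar x-x$. If the identity holds, then at each point $x+\lambda v$ with $\lambda\in(0,1]$ some polynomial of the system is positive. So $x$ is visible.

Conversely, let $x$ be visible. The set $\Gamma=\{y^{\mathsf T}v:y\in\mathbb Z^J\}$ is a subgroup of $\mathbb R$. The point $x+\lambda v$ satisfies the integrality constraints if and only if $\lambda\Gamma\subseteq\mathbb Z$. If $\Gamma$ is discrete, let $\theta\ge0$ generate it. If $\Gamma$ is dense, take any $\theta\in\Gamma\cap(0,1)$. In both cases,
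$$\lambda\Gamma\subseteq\mathbb Z\iff\lambda\theta\in\mathbb Z\qquad(0<\lambda\le1),$$
with both sides false in the dense case. Choose $y\in\mathbb Z^J$ with $y^{\mathsf T}v=\theta$.

Let $T=\{\lambda\in[0,1]:p_{i,x}(\lambda)\le0\text{ for all }i\}$. We claim that $T$ has at most $k$ connected components. Each gap between consecutive components contains an open interval on which some $p_{i,x}$ is positive and whose endpoints are roots of $p_{i,x}$. A root shared by two such intervals of the same polynomial has multiplicity at least two. So $p_{i,x}$ has at most $\lfloor d_i/2\rfloor$ such intervals, which proves the claim.

The set $T\setminus\{0\}$ also has at most $k$ components. By visibility, $\lambda\theta$ is never an integer on this set. On each component, $y^{\mathsf T}(x+\lambda v)$ therefore stays in one interval $(a,a+1)$ with $a\in\mathbb Z$. Take these integers as $a_1,\dots,a_k$, filling up the list arbitrarily. The enlarged system satisfies (4), and Theorem 17 gives the identity.

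If $m=0$, then $T=[0,1]$, and visibility forces $0<\theta<1$. Conversely, if $0<y^{\mathsf T}v<1$, then $y^{\mathsf T}(x+\lambda v)\notin\mathbb Z$ for all $\lambda\in(0,1]$. ∎

**Remark 20.** These formulations also describe the tighter generator of Theorem 5. Suppose that $S$ is bounded and that all its inequalities are listed among the $g_i$, so that $C=\mathbb R^n$. For $y\in Y$, choose $M$ with $M\|y-\bar x\|>\operatorname{diam}S$. The condition that $x-t(y-\bar x)\notin S$ for all $t>0$ says that $x$ is visible from $x-M(y-\bar x)$. So $|Y|+1$ identities of the form (7) suffice.

### 4.2 The complexity of the smallest generators

In contrast, membership in the smallest generators has no polynomial-time verifiable certificates unless NP = coNP.

**Proposition 21.** *Deciding whether a given point lies in the smallest closed generator of $S^{\bar x}$ is coNP-hard, and likewise for the smallest closed convex generator. This holds for one quadratic constraint over the unit cube, with $S^{\bar x}\ne\emptyset$.*

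*Proof.* We reduce from the NP-complete problem PARTITION [4]: given positive integers $a_j$ with sum $b$, is there a binary vector $u$ with $2a^{\mathsf T}u=b$? On the unit cube in the variables $(u,z_1,z_2)$, let
$$g=\sum_ju_j(1-u_j)+z_1(1-z_1)+z_2(1-z_2)+z_1z_2+\bigl(2a^{\mathsf T}u-b(z_1+z_2)\bigr)^2 .$$
All terms are non-negative. Hence $S=\{g\le0\}$ consists of the origin and the points $(u,1,0)$ and $(u,0,1)$, where $u$ is a solution. Let $\bar x$ be the all-ones vector. Then $g(\bar x)=1$, and $z_1+z_2\le1$ separates $\bar x$ from $S$.

If there is no solution, both smallest generators equal $\{0\}$. If $u$ is a solution, so is $\mathbf1-u$. Then $\bar x/2$ is the midpoint of the feasible points $(u,1,0)$ and $(\mathbf1-u,0,1)$. By Lemma 2, translated to $\bar x$, the set $S\setminus\{0\}$ is a generator. Both smallest generators then lie in the hyperplane $z_1+z_2=1$, which excludes the origin. ∎

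## 5 Conclusions and outlook

The existence of a smallest closed generator is decided by the single condition (3). The visible points of a mixed-integer polynomial set have an exact extended formulation whose degree is linear in the sum of the degrees of the constraints.

Question 7 remains open in general when $R$ contains a line, and Example 3 shows that the answer then takes a different form. We have not determined the optimal degree in Theorem 17 when some $d_i$ are odd. Finally, the formulations are non-convex in $x$, like those of [14], and we have not tested computationally how much they strengthen cuts.

## References

1. E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Appl. Math.* 89 (1998), 3–44.
2. W. Cook, R. Kannan, A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Program.* 47 (1990), 155–174.
3. F. Deutsch, H. Hundal, L. Zikatanov. Visible points in convex sets and best approximation. arXiv:1211.1351.
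4. M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
5. D. Henrion, M. Safey El Din. Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization. arXiv:2609.20544.
6. S. Karlin, W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966. See also [11].
7. V. Klee. Extremal structure of convex sets. *Arch. Math.* 8 (1957), 234–240.
8. H. Lombardi, D. Perrucci, M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert 17-th problem. arXiv:1404.2338.
9. J. E. Martínez-Legaz, C. Pintea. Closed convex sets of Motzkin and generalized Minkowski types. arXiv:2301.09504.
10. V. Powers, B. Reznick. Polynomials that are positive on an interval. *Trans. Amer. Math. Soc.* 352 (2000), 4677–4692.
11. M. G. Krein, A. A. Nudel'man. *The Markov Moment Problem and Extremal Problems.* American Mathematical Society, 1977.
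12. R. T. Rockafellar. *Convex Analysis.* Princeton University Press, 1970.
13. P. H. M. Ruys. *Public Goods and Decentralization.* Tilburg University Press, 1974.
14. F. Serrano. Visible points, the separation problem, and applications to MINLP. ZIB Report 19-38, 2019. arXiv:1907.07909.
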